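# Optimal Swerve Manoeuvres on Roads of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the shortest gap at which a vehicle can avoid a braking lead vehicle, by any combination of braking and steering, on every road of curvature at most $1/R$. The follower's acceleration has magnitude at most $a$, and its speed satisfies $v^2\le aR$. It may leave its lane line on one side, where the free width is at least twice the required clearance. The lead keeps its lane and can brake at least as hard. We prove that a circular bend is a worst road, and that an optimal response is to brake along the lane and then, unless stopping is better, hold the acceleration vector fixed. A version of this response works on every other road using only the local curvature. On the worst road drivable at speed $v$, avoiding a stationary obstacle takes a distance of order $v^{3/2}$, against order $v$ on a straight road. Straight-line swerve distances can therefore be too short by an unbounded factor. With separate braking and steering limits, the exponent is $4/3$.

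## I. Introduction

A following rule for an autonomous vehicle rests on an emergency manoeuvre that is always available. In Responsibility-Sensitive Safety (RSS) [1], that manoeuvre is braking, and the distance it needs is quadratic in speed. De Iaco, Smith and Czarnecki [2] added swerves into a free lane, which need only a linear distance. Their analysis covers straight roads and a prescribed swerve at constant speed. They ask how it extends to arbitrary Frenet frames, and how large an error is made by treating the road as straight.

The difficulty is that following a bend already uses lateral acceleration. Near the cornering limit, a vehicle can move towards the inside only after it has slowed down, and slowing down draws on the same acceleration budget. The road may also change direction halfway through the swerve. Finding the best rule is thus a game between all possible manoeuvres and all possible roads. This paper solves that game exactly.

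### A. Contributions

All results use the assumptions of Section III. In particular, the follower stays on one side of its lane line, with room of at least twice the lateral clearance $Y$.

The first contribution is a gap that is necessary and sufficient for safety on all roads of curvature at most $1/R$, when acceleration is bounded in magnitude (Theorems 2 and 6). It is a minimum over one angle, and for a stationary obstacle the angle solves an explicit equation. The manoeuvre includes straightening out after the swerve. It needs no map, while the lower bound holds even with a complete map.

The second contribution is the error of the straight-line approximation (Theorem 7). Suppose the bend leaves a fixed fraction $\varepsilon$ of the acceleration unused. At high speed, the distance needed for a stationary obstacle is then $\varepsilon^{-1/2}$ times the straight-road distance. If the bend leaves nothing unused, that distance is asymptotic to
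$$\left(\frac{27\,Y}{2a^3}\right)^{1/4}v^{3/2}.$$
In this last case, the gap needed behind a lead of equal speed is asymptotically a constant time headway.

The third contribution treats other acceleration limits, including the separate limits of [2] (Theorems 8 and 9).

### B. Related Work

Optimal evasion by a point mass on a straight road is classical, as is the use of a fixed acceleration direction [3], [4]. Parabolic paths also give the optimal recovery of a vehicle that enters a bend too fast [5]. Maximal braking along a prescribed path is treated in [6]. Our manoeuvres join these two known types of arc.

Abhishek, Sood and Jeannin [7] formally verify safety conditions for braking while swerving. Koopman, Osyk and Weast [8] point out that curvature reduces the braking available to RSS. Liniger and Van Gool [9] model curvature as an adversary in order to keep a vehicle on the road, and we adopt that viewpoint for evasion.

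Our lower bound uses the standard multiplier method for state constraints [10], with an explicit multiplier. We know of no earlier exact evasion distance for a class of curved roads.

## II. Preliminaries

### A. Roads and Frenet Frames

A *lane* is a unit-speed plane curve $c(s)$ with piecewise continuous curvature $\kappa$ satisfying $|\kappa|\le 1/R$. With $\nu(s)$ its left normal, the point $P=c(s)+n\nu(s)$ has *station* $s$ and *offset* $n$. We consider swerves to the left, since the other case is symmetric.

Let $U$ be the follower's speed and $\xi$ the angle from the lane tangent to its velocity. Put $u=U\cos\xi$ and $w=U\sin\xi$. Then
$$\dot s=\frac{u}{1-\kappa n},\qquad \dot n=w. \tag{1}$$
The accelerations along and across the velocity are
$$a_\parallel=\dot U,\qquad a_\perp=U\dot\xi+kU^2\cos\xi,\qquad k=\frac{\kappa}{1-\kappa n}. \tag{2}$$

### B. Vehicle Models

Except in Section V-C, the acceleration lies in a disc:
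$$a_\parallel^2+a_\perp^2\le a^2. \tag{3}$$
The radius may be a comfort limit or a friction limit. Our lower bounds apply to every vehicle model whose reference point obeys (3).

Our manoeuvres are also feasible for a kinematic bicycle, referenced at its rear axle, whose minimum turning radius is $R_{\min}\le R$. This requires only that the speed after leaving the lane stay above $\sqrt{aR_{\min}}$, which is about 3 m/s for the vehicle of [2].

### C. Responsibility-Sensitive Safety

Time zero is the end of the follower's reaction time. At that moment the follower has speed $v$, the lead has speed $v_f$, and the gap along the lane is $d\ge0$. The lead decelerates at most at rate $B$, so by time $t$ it has advanced at least
$$\lambda(t)=\int_0^t[v_f-Bt']_+\,dt'.$$
As in [2], vehicle dimensions are handled by buffers. They are subtracted from the gap and included in the lateral clearance $Y>0$.

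**Definition.** A motion is *safe* if, at every time, $n(t)\ge Y$ or $s(t)\le d+\lambda(t)$.

To obtain a distance in RSS form, add the amount by which the gap closes during the reaction time and take the positive part.

## III. Problem Formulation

We make the following assumptions.

1. The follower starts with $s=n=\xi=0$ and $0<v^2\le aR$.
2. It moves forward, $\dot s\ge0$, and stays in the strip $0\le n\le W$, where $2Y\le W<R$. The adjacent lane is free.
3. The lead keeps its lane, and $B\ge a$.

A *manoeuvre* is a motion with Lipschitz velocity that obeys Assumptions 1 and 2 and the acceleration limit. A gap is *universally safe* if every lane admits a safe manoeuvre. The task has three parts.

**Subproblem 1.** Find a universally safe gap, together with manoeuvres that attain it.

**Subproblem 2.** Show that no smaller gap is universally safe.

**Subproblem 3.** Compare this gap with its straight-road counterpart.

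These are treated in Sections IV, V-A and V-B, respectively. Unless stated otherwise, lengths are measured in units of $R$ and times in units of $\sqrt{R/a}$. Thus $R=a=1$ and $v\le1\le B$.

Write $e(\varphi)=(\cos\varphi,\sin\varphi)$. The *circular lane* is $c(s)=e(s)$. On it we have $P=re(\varphi)$, with $r=1-n$, $\varphi=s$ and $k=1/r$.

## IV. Computing the Longitudinal Safe Distance

### A. From the Circle to Every Lane

A motion on the circle can be copied to another lane by keeping $U$, $\xi$ and $n$ as functions of time. By (2), executing the copy requires only the curvature at the current station.

**Theorem 1.** *Consider a motion on the circular lane, for $0\le t\le t_c$, that obeys Assumption 1 and the acceleration limit. Suppose that $U$ is nonincreasing, that $\xi$ is nondecreasing and at most $\pi/2$, and that*
$$n(t_c)=Y,\qquad 0<U(t_c)^2\le1-2Y.$$
*Then its copy on any lane extends to a manoeuvre. The copy's station is at most that of the original until $t_c$, and $Y\le n\le2Y$ afterwards. The functions $U,\xi,n$ do not depend on the lane, and $n$ is nondecreasing.*

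*Proof.* On any lane, $|k|\le1/(1-n)$. Since $\dot\xi\ge0$, the copy satisfies
$$|a_\perp|\le U\dot\xi+\frac{U^2\cos\xi}{1-n},$$
and the right side is the value of $a_\perp$ on the circle. The component $a_\parallel$ is unchanged, so the acceleration limit holds. The comparison of stations follows from (1).

After $t_c$, hold the speed at $U_c=U(t_c)<1$ and set
$$U_c\dot\xi=-(1-U_c^2\cos\xi)$$
until $\xi=0$. Then keep $\xi=0$. The offset gained is
$$I=\int_0^{\xi(t_c)}\frac{\sin\xi\,d\xi}{U_c^{-2}-\cos\xi}.$$
On the circle before $t_c$, Equation (2) gives $\dot\xi/U\le U^{-2}-\cos\xi\le U_c^{-2}-\cos\xi$. Hence
$$\dot n=U\sin\xi\ge\frac{\dot\xi\sin\xi}{U_c^{-2}-\cos\xi}.$$
Integrating gives $Y\ge I$, so $n\le2Y$ throughout.

It follows that $|k|U_c^2\le1$, and we also have $k\ge-1$. While the vehicle straightens, $a_\perp=-1+(1+k)U_c^2\cos\xi$ therefore lies in $[-1,1]$. So does the later value $a_\perp=kU_c^2$. ∎

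### B. Braking and Swerving for a Braking Vehicle

**Braking.** On the circular lane, let the acceleration be $-e(\varphi+\bar\omega)$. This is the inward normal tilted backwards by $\bar\omega$. The vehicle follows the lane if
$$U^2=\cos\bar\omega,\qquad \dot U=-\sin\bar\omega,\qquad \dot{\bar\omega}=2U. \tag{4}$$
The tilt grows from $\omega_0=\arccos v^2$ to $\pi/2$, with $\varphi=(\bar\omega-\omega_0)/2$. The vehicle stops at a finite time $t_b$, at station
$$s_b=\tfrac12\arcsin v^2.$$

**Swerving.** For $\omega\in[0,\pi/2]$, put $S=\sin\omega$, $C=\cos\omega$ and
$$V=\min(v,\sqrt C),\qquad \Theta=\omega+\tfrac12[\omega-\omega_0]_+,\qquad t_1=\int_{\omega_0}^{\max(\omega,\omega_0)}\frac{d\bar\omega}{2\sqrt{\cos\bar\omega}}.$$
The motion $P_\omega$ brakes as in (4) until time $t_1$, when its speed is $V$. From then on, its acceleration is the constant vector $-e(\Theta)$. If $\omega\le\omega_0$, there is no braking phase.

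Let $\tau=t-t_1\ge0$. In the basis $e(\Theta),e(\Theta+\pi/2)$,
$$P_\omega=\left(C+VS\tau-\tfrac12\tau^2,\ VC\tau-S\right),\qquad \dot P_\omega=(VS-\tau,\ VC). \tag{5}$$
Let $\gamma=\Theta-\varphi$ be the current tilt of the acceleration. Then
$$r\cos\gamma=C+VS\tau-\tfrac12\tau^2,\qquad r\sin\gamma=S-VC\tau, \tag{6}$$
$$1-r^2=(C-V^2)\tau^2+VS\tau^3-\tfrac14\tau^4, \tag{7}$$
$$r^2\dot\varphi=V-S\tau+\tfrac12VC\tau^2. \tag{8}$$

The vertex of the parabola is at $\tau=VS$. Up to that time, (7) increases strictly to
$$\Delta(\omega)=V^2S^2\left(C-V^2+\tfrac34V^2S^2\right).$$
The swerves that reach $n=Y$ by their vertex form the compact set
$$\Omega=\{\omega:\Delta(\omega)\ge2Y-Y^2\}\subset(0,\pi/2).$$
For $\omega\in\Omega$, let $t_c(\omega)$ and $s_c(\omega)$ be the time and station at which $P_\omega$ first reaches $n=Y$. They are given by (7) and (6). Define
$$d^*=\left[\min\left\{s_b-\frac{v_f^2}{2B},\ \min_{\omega\in\Omega}\bigl(s_c(\omega)-\lambda(t_c(\omega))\bigr)\right\}\right]_+, \tag{9}$$
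where an empty minimum is $+\infty$.

**Theorem 2.** *Every gap $d\ge d^*$ is universally safe.*

*Proof.* Fix $\omega\in\Omega$. We check the hypotheses of Theorem 1. During braking, $\xi=0$ and $U$ decreases. For $0\le\tau\le VS$, Equations (5)–(8) show that $U$ is positive and nonincreasing, that $u>0$ and $w\ge0$, and that
$$\sin\gamma\ge0,\qquad r\cos\gamma\ge C\ge V^2\ge U^2.$$
Since $a_\perp=\cos(\gamma-\xi)$, Equation (2) gives
$$U\dot\xi=\sin\gamma\sin\xi+\left(\cos\gamma-U^2/r\right)\cos\xi\ge0.$$
Moreover, $1-U^2\ge C-V^2+VS\tau$ and $\tau^2\le C(1-C^2)<1/2$. By (7),
$$n\le1-r^2\le\tau^2(1-U^2)\le\tfrac12(1-U^2).$$
Thus Theorem 1 applies. The braking motion can also be copied to any lane, because $|\kappa|\le1$. It remains to check the gap $g(t)=d+\lambda(t)-\varphi(t)$ on the circle.

We claim that $\ddot\varphi\ge-1$. This is clear during braking. For $\tau\le VS$, Equation (7) gives $1-r^2\le C\tau^2\le VC\tau$. Since $r$ is nonincreasing, (8) gives
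$$\ddot\varphi\ge-\frac{S-VC\tau}{r^2}\ge-1.$$
As $B\ge1$, the function $g$ is concave while the lead moves, and it is nonincreasing afterwards. Its minimum on $[0,t_c]$ is therefore at an endpoint. So the swerve is safe whenever $d\ge[s_c-\lambda(t_c)]_+$.

For pure braking, suppose first that the lead is still moving at $t_b$. Then $\dot g(t_b)>0$, and concavity gives $g\ge d$. Otherwise, the minimum of $g$ is $\min(d,\ d+v_f^2/(2B)-s_b)$. In both cases, $d\ge[s_b-v_f^2/(2B)]_+$ suffices. ∎

### C. Swerving for a Stationary Obstacle

We next find how $P_\omega(t)$ varies with $\Theta$, which is an increasing function of $\omega$. Let $\Theta_b(t)=\varphi+\bar\omega$ along the braking motion. The acceleration of $P_\omega$ is $-e(\min(\Theta,\Theta_b(t)))$. Integrating twice and differentiating in $\Theta$ gives $\partial P_\omega/\partial\Theta=-\tfrac12\tau^2e(\Theta+\pi/2)$. At fixed time, therefore,
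$$\frac{\partial r}{\partial\Theta}=\frac{\tau^2}{2}\sin\gamma,\qquad r\frac{\partial\varphi}{\partial\Theta}=-\frac{\tau^2}{2}\cos\gamma. \tag{10}$$
We also have $\dot r=-w$, $r\dot\varphi=u$ and $u\sin\gamma-w\cos\gamma=VS-\tau$. Wherever $w>0$, the level curve $r=1-Y$ thus satisfies
$$\frac{dt}{d\Theta}=\frac{\tau^2\sin\gamma}{2w},\qquad r\frac{d\varphi}{d\Theta}=\frac{\tau^2(VS-\tau)}{2w}. \tag{11}$$

**Theorem 3.** *Suppose $\Omega$ is nonempty, and let $\omega_*$ be the least root of $\Delta(\omega)=2Y-Y^2$. Then $\omega_*$ minimizes both $t_c$ and $s_c$ on $\Omega$. With all quantities evaluated at $\omega_*$,*
$$s_c(\omega_*)=\Theta-\arctan\frac{S(1-V^2C)}{C+V^2S^2/2}. \tag{12}$$
*In particular, $d^*=\min(s_b,s_c(\omega_*))$ when $v_f=0$.*

*Proof.* For $\omega<\omega_0$, we have $d\Delta/dC=v^2(1-v^2C)(1-3C^2)$. For $\omega>\omega_0$, we have $d\Delta/dC=\tfrac32CS^2(1-3C^2)$. So $\Delta$ increases with $\omega$ until $C^2=1/3$ and decreases afterwards. Hence $\Omega$ is an interval with left endpoint $\omega_*$. Both derivatives in (11) are nonnegative on it. At $\omega_*$, clearance occurs at $\tau=VS$, and (6) gives (12). ∎

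### D. Columns of Vehicles

Consider any number of vehicles of length $L$, travelling in one lane at speed $v$. One of them brakes hard, and all those behind it begin their response at the same time. Two responding vehicles at a common offset are clear of each other if their distance along that offset curve is at least $L$.

**Theorem 4.** *Suppose that the gap behind the braking vehicle is at least $d^*$, and that the gaps between responding vehicles are at least $2YL/(1-2Y)$. If all of them execute the manoeuvre attaining (9), they remain safe from the braking vehicle and clear of each other, on every lane.*

*Proof.* Each has a gap of at least $d^*$ to the braking vehicle, so the proof of Theorem 2 applies. Two responding vehicles have the same $u(t)$ and $n(t)$. Their distance $G=\int_{s_1}^{s_2}(1-\kappa n)\,ds$ satisfies
$$\dot G=-w\int_{s_1}^{s_2}\kappa\,ds\ge-\frac{wG}{1-n}.$$
So $G/(1-n)$ is nondecreasing, and $G\ge(1-2Y)G(0)\ge L$. ∎

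## V. Validation and Results

### A. Matching Lower Bound

We now compare the family $P_\omega$ with all other manoeuvres. The first step shows that its members lie on the boundary of the reachable set.

**Theorem 5.** *Let $P$ be any manoeuvre on the circular lane. If $T=t_1+\tau$ with $\tau\ge0$ and $VC\tau\le S$, then*
$$P(T)\cdot e(\Theta)\ge P_\omega(T)\cdot e(\Theta). \tag{13}$$

*Proof.* If $t_1=0$, integrate $\ddot P\cdot e(\Theta)\ge-1$ twice. Now let $t_1>0$, so that $V^2=C$, and suppose first that $v<1$.

On the braking arc, write $\bar S=\sin\bar\omega>0$, $\bar C=\cos\bar\omega$ and $\bar V=\sqrt{\bar C}$. Let $e_r,e_\varphi$ be the polar frame at $P_\omega(t)$. By (4),
$$\dot{\bar S}=2\bar V\bar C,\quad \dot{\bar C}=-2\bar V\bar S,\quad \dot{\bar V}=-\bar S,\quad \dot e_r=\bar Ve_\varphi,\quad \dot e_\varphi=-\bar Ve_r.$$
Put
$$J=S-VC\tau\ge0,\qquad N(t)=\tau S^2+J(\bar V-V)\ge0,$$
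so that $\dot N=-J\bar S$. Define
$$z(t)=\frac{N}{\bar S^2}\left(\bar Ce_r+\bar Se_\varphi\right)\quad(t\le t_1),\qquad z(t)=(T-t)e(\Theta)\quad(t\ge t_1).$$
This function is continuous, and it is a nonnegative multiple of the unit vector $-\ddot P_\omega$. On the braking arc, differentiation gives
$$\dot z=-\left(\frac{J\bar C}{\bar S}+\frac{\bar VN(3+\bar C^2)}{\bar S^3}\right)e_r-\left(J+\frac{\bar VN\bar C}{\bar S^2}\right)e_\varphi,$$
$$\ddot z=\left(\frac{6\bar VJ}{\bar S^2}+\frac{3N(1+7\bar C^2)}{\bar S^4}\right)e_r.$$
At the junction, $\dot z(t_1^-)=-e(\Theta)-(3V\tau/S)e_r$. Afterwards, $\dot z=-e(\Theta)$.

Let $E=P-P_\omega$. Since $E(0)=\dot E(0)=0$, two integrations by parts yield
$$E(T)\cdot e(\Theta)=\int_0^Tz\cdot\ddot E\,dt-\int_0^{t_1}\ddot z\cdot E\,dt-\frac{3V\tau}{S}\,(e_r\cdot E)(t_1).$$
Here $z\cdot\ddot E=z\cdot\ddot P+|z|\ge0$, because $|\ddot P|\le1$. On the braking arc, $e_r\cdot E=e_r\cdot P-1\le0$, because $|P|\le1$. All three contributions are nonnegative, which proves (13).

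If $v=1$, apply this result to the slowed manoeuvre $P(v't)$ and let $v'\uparrow1$. ∎

**Theorem 6.** *If $d<d^*$, no manoeuvre on the circular lane is safe. Hence $d^*$ is the least universally safe gap.*

*Proof.* Let $P$ be safe on the circular lane with gap $d$. We show that $d\ge d^*$. We may assume that $d+v_f^2/(2B)<s_b$.

*Step 1: the vehicle must swerve.* Apply (13) with $\omega=\pi/2$ and $\tau=0$. This gives $P(t_b)\cdot e(s_b+\pi/2)\ge0$, so the station of $P$ at time $t_b$ is at least $s_b$. By safety, $P$ first reaches $n=Y$ at a time $T_0<t_b$, at a station
$$\varphi_0\le d+\lambda(T_0)<s_b. \tag{14}$$

*Step 2: the family.* Consider $P_\omega(t)$ on the compact domain $t_1(\omega)\le t\le t_b$, now allowing $\tau>VS$. After time $t_1$, the braking motion decelerates at a rate of at least $S$. Hence $S\tau\le V$ on this domain. By (8), $r^2\dot\varphi>0$ except at the stopping point. So $r$, $\varphi$ and $\gamma$ are continuous functions of $(\omega,t)$, and $\gamma\le\omega\le\pi/2$.

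Suppose $\gamma\ge0$ at some $(\omega,t)$, and increase $\omega$ until $t_1=t$. By (10), $\varphi$ does not increase, so $\gamma=\Theta-\varphi$ stays in $[0,\pi/2]$. Writing $\varphi_b(t)$ for the braking station, we obtain
$$\gamma(\omega,t)\ge0\ \Longrightarrow\ \varphi(\omega,t)\ge\varphi_b(t). \tag{15}$$
Also, by (6), Theorem 5 applies whenever $\gamma\ge0$.

*Step 3: a member that clears at time $T_0$.* Let $\hat\omega$ be the braking tilt at time $T_0$. Then $\gamma(0,T_0)<0<\gamma(\hat\omega,T_0)$. Let $\omega'$ be the last zero of $\gamma(\cdot,T_0)$ in between. At $\omega'$, Equation (13) gives
$$r(\omega',T_0)\le|P(T_0)|=1-Y.$$
Since $r(\hat\omega,T_0)=1$, some $\omega\in[\omega',\hat\omega)$ has $r=1-Y$ and $\gamma\ge0$. For this $\omega$, Equation (13) reads $\cos(\Theta-\varphi_0)\ge\cos\gamma$. As $|\Theta-\varphi_0|\le3\pi/4$, we get $\varphi(\omega,T_0)=\Theta-\gamma\le\varphi_0$.

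*Step 4: a member that clears by its vertex.* Let $Z$ be the set of points of the domain at which
$$t\ge T_0,\qquad r=1-Y,\qquad \gamma\ge0,\qquad \varphi\le\varphi_0.$$
It is compact, and nonempty by Step 3. Choose a point of $Z$ with $\omega$ as large as possible. At this point $\tau>0$, and $t<t_b$ by (14) and (15).

Suppose $\tau>VS$. Then $w\cos\gamma>u\sin\gamma\ge0$, so $w>0$. Follow the level curve $r=1-Y$ a short way towards larger $\Theta$. By (11), $\varphi$ decreases. Hence $\gamma$ increases, and $t$ does not decrease. We remain in $Z$, which contradicts maximality.

Thus $\tau\le VS$, so $\omega\in\Omega$ and $t=t_c(\omega)\ge T_0$. By (14),
$$s_c(\omega)\le\varphi_0\le d+\lambda(T_0)\le d+\lambda(t_c(\omega)).$$
Therefore $d\ge d^*$. ∎

### B. Error of the Straight-Line Approximation

We state this comparison in physical units. On a straight road, a stationary obstacle requires a gap asymptotic to $v\sqrt{2Y/a}$. Behind a lead of equal speed, the gap $BY/a$ suffices at every speed, by accelerating sideways for a time $\sqrt{2Y/a}$.

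**Theorem 7.** *Fix $a,B,Y,W$ and $\varepsilon\in[0,1)$. Let $v\to\infty$ with $v^2=(1-\varepsilon)aR$.*

1. *If $\varepsilon>0$ and $v_f=0$, then $d^*\sim v\sqrt{2Y/(\varepsilon a)}$.*
2. *If $\varepsilon=0$ and $v_f=0$, then $d^*\sim\bigl(27Y/(2a^3)\bigr)^{1/4}v^{3/2}$.*
3. *If $\varepsilon=0$ and $v_f=v$, then $d^*\sim B\bigl(27Y/(8a^3)\bigr)^{1/2}v$.*

*Proof.* In normalized units, $v^2=1-\varepsilon$ and $s_b$ are fixed, while $Y\to0$ and $\omega_*\to0$.

If $\varepsilon>0$, then $\Delta\sim v^2\varepsilon\omega^2$, and (12) gives $s_c\sim v^2\omega_*\sim v\sqrt{2Y/\varepsilon}$. If $\varepsilon=0$, then $\Delta\sim\tfrac34\omega^4$. Writing $t_*=t_c(\omega_*)$, we get
$$s_c(\omega_*)\sim t_*\sim\tfrac32\omega_*\sim(27Y/2)^{1/4}.$$
Restoring units gives the first two claims.

For the third, $s_c(\omega_*)\le t_*/(1-Y)$ and $\lambda(t_*)=t_*-Bt_*^2/2$. Hence $d^*\le(1+o(1))Bt_*^2/2$.

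Conversely, along each candidate in (9), the function $\varphi-\lambda$ starts with slope zero. The proof of Theorem 2 then shows that it is nondecreasing. The lead has stopped by $t_b$, so each term in (9) is the final value of this function. Every candidate lasts at least $t_*$, by Theorem 3 and because $t_*\to0$. By (15),
$$d^*\ge\varphi_b(t_*)-\lambda(t_*)=\tfrac12Bt_*^2-O(t_*^3).$$
So $d^*\sim Bt_*^2/2$, and restoring units completes the proof. ∎

The exponent $3/2$ does not come from the restriction $n\ge0$. Take $v=1$ on the circle and remove that restriction. The acceleration bound alone gives
$$r(t)\ge\sqrt{1+t^2}-t^2/2\ge1-t^4/8.$$
Clearance then takes time at least $(8Y)^{1/4}$, and $s\sim t$ for small $t$. Unlimited room on the outside can therefore lower the constant in the second claim by at most 13%.

### C. Other Acceleration Limits

We now replace (3) by
$$|a_\parallel/b|^p+|a_\perp/a|^p\le1,\qquad 1<p\le\infty. \tag{16}$$
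The case $p=\infty$ means separate limits $|a_\parallel|\le b$ and $|a_\perp|\le a$, as in [2]. Theorem 1 and its proof hold unchanged. Let $D_p$ be the infimum of the universally safe gaps for a stationary obstacle.

For $p=\infty$, full braking with full steering traces a logarithmic spiral. Place the vehicle at the origin of the complex plane, heading along the real axis. In normalized units, the spiral is parametrized by its heading $\psi$ as
$$\Gamma(\psi)=\frac{v^2\left(1-e^{(i-2b)\psi}\right)}{2b-i},\qquad 0\le\psi\le\frac\pi2.$$
Put $X=\operatorname{Re}\Gamma(\pi/2)$.

**Theorem 8.** *Let $p=\infty$ and $b\ge1$. Suppose that on the circular lane, $\Gamma$ first reaches $n=Y$ at a station $s_\Gamma<X$. Then $D_\infty=s_\Gamma$.*

*Proof.* At arc length $\sigma$ along $\Gamma$, we have $U^2=v^2-2b\sigma\le1-2|n|$. Hence $U\dot\xi=1-kU^2\cos\xi\ge0$, and $U^2\le1-2Y$ at clearance. Also $\xi=\psi-\varphi\le\pi/2$. Theorem 1 gives $D_\infty\le s_\Gamma$.

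Any manoeuvre has $U^2\ge v^2-2b\sigma$. At equal arc length, its curvature and heading are therefore no larger in magnitude than those of $\Gamma$. Its Cartesian coordinates satisfy $x(\sigma)\ge x_\Gamma(\sigma)$ and $y(\sigma)\le y_\Gamma(\sigma)$. So it reaches $x=X$, and until then it stays on or below the increasing graph of $\Gamma$.

Suppose it is safe on the circle with $d<s_\Gamma$. Before clearance, $x=r\sin\varphi\le d<X$. It must therefore reach $n=Y$ at a station below $s_\Gamma$, on or below that graph. But the arc $n=Y$ starts above the graph, has increasing $x$, and first meets the graph at station $s_\Gamma$. This is a contradiction. ∎

**Theorem 9.** *In physical units, fix $a,b,p,Y,W$ and let $R=v^2/a\to\infty$. Then $D_p$ lies between two positive multiples of*
$$v^{(4p-2)/(3p-2)},$$
*where the exponent is $4/3$ for $p=\infty$.*

*Proof.* Let $q=p/(p-1)$, with $q=1$ for $p=\infty$. In normalized units, $v=1$ and $Y\to0$. We must show that $D_p$ has order $h=Y^{1/(q+2)}$.

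For the upper bound, put $\delta=1-U^2$ and follow the lane with deceleration $b\delta^{1/p}$, taking the solution that leaves $\delta=0$ at once. This obeys (16). At time $h$, the quantity $\delta$ has order $h^q$, which is much larger than $Y$. Now hold the speed, and use $U\dot\xi=\delta/2$ and then $-\delta/2$ for equal times, ending at $n=Y$. This takes time $O(\sqrt{Y/\delta})=O(h)$. On every lane,
$$|a_\perp|\le\frac\delta2+\frac{1-\delta}{1-Y}\le1.$$

For the lower bound, use the circle. Let $K$ denote constants depending only on $b$ and $p$. For a small fixed $t_0$, we have $\dot s\ge1/2$ and $|\ddot n|\le K$ on $[0,t_0]$. We may assume that $n$ first reaches $Y$ at a time $T\le t_0$, since otherwise the gap is at least $t_0/2$.

Because $w(0)=0$ and $0\le n\le Y$ on $[0,T]$, the bound on $\ddot n$ gives $w^2\le KY$ there, and $\sqrt Y\le KT$. For finite $p$,
$$\ddot n=a_\parallel\sin\xi+a_\perp\cos\xi-\frac{u^2}{r}\le K\sqrt Y\,|a_\parallel|-\frac{|a_\parallel/b|^p}{p}+2\int_0^t|a_\parallel|\,dt'+KY.$$
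Integrate against $T-t$ and apply Young's inequality:
$$Y\le\int_0^T(T-t)\left(KT|a_\parallel|-\frac{|a_\parallel/b|^p}{p}+KY\right)dt\le KT^{q+2}+KT^2Y.$$
For $p=\infty$, omit the negative term and use $|a_\parallel|\le b$. With $t_0$ small enough, the last term can be absorbed, and $T\ge h/K$. The gap is at least $T/2$. ∎

The exponent is below 2 for every $p>1$. Swerving therefore still beats stopping at high speed, even on the worst drivable road.

### D. Numerical Results

Take $v=30$ m/s, the comfort limit $a=2$ m/s² of [2], and $Y=2.25$ m, which is about the clearance required there at this speed. A vehicle 1.8 m wide, centred in one of two 3.7 m lanes, has $W=4.65$ m, so Assumption 2 holds. Table I evaluates (12) and $s_b$.

**Table I.** Distances to a stationary obstacle under the limit (3).

| $R$ (m) | $v^2/(aR)$ | Optimal gap $d^*$ (m) | Braking only (m) |
|---|---|---|---|
| $\to\infty$ | 0 | 44.9 | 225.0 |
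| 900 | 0.50 | 63.3 | 235.6 |
| 600 | 0.75 | 88.4 | 254.4 |
| 500 | 0.90 | 129.2 | 279.9 |
| 450 | 1.00 | 222.5 | 353.4 |

At the cornering limit, the required gap is almost five times the straight-road value. With separate limits $a=b=2$ m/s², Theorem 8 gives about 101 m on the same bend.

## VI. Conclusions

Under a bound on the magnitude of acceleration and the assumptions of Section III, Equation (9) is the least gap that permits evasion on every road of bounded curvature. It is attained without a map. Straight-road swerve distances remain of the right order while the bend leaves a fixed share of the acceleration unused, but they fail by an unbounded factor at the cornering limit.

The optimality is for the worst road, and a particular known road may allow a shorter gap. The exact distance for $Y\le W<2Y$ remains open, since the need to straighten out can then constrain the swerve. Steering-rate limits, tire transients and several simultaneous emergencies are outside the present analysis.
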